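\documentclass[a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gm}{\mathcal{G}_{\mathrm{mon}}}
\newcommand{\Gs}{\mathcal{G}_{\mathrm{sign}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{defi}{Definition}

\begin{document}

\title{Root-$n$ Inference for Interfactor Correlations with Unknown Scales,
Unknown Error Distributions and Nonignorable Missing Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the correlations among latent factors when each indicator is recorded on an unknown scale, has errors of unknown distribution, and may be missing for reasons that depend on its own value and its own factor. The main requirement is that some unknown, shape-restricted score of each indicator is unbiased for its factor. We show that two positively related indicators per factor then identify the correlations, and we give a rank-based estimator that converges at the root-$n$ rate. This needs no completeness condition, no differentiability and no bound on the degree of ill-posedness. Under further qualitative conditions, factor analysis of the estimated scores is asymptotically equivalent to factor analysis of the true scores, so the usual robust standard errors of the correlations are valid. If a Gaussian copula factor model with continuous margins does hold, the estimator is as efficient as maximum likelihood applied to the unobserved Gaussian responses.
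\end{abstract}

\noindent\textbf{Keywords:} latent variables; Gaussian copula factor model; optimal scaling; measurement error; missing not at random

\section{Introduction}

A study that uses a test battery or a set of sensors is usually about the relations among the traits being measured. Confirmatory factor analysis (CFA) summarizes these relations by the interfactor correlation matrix $C$, which is also the input to causal discovery among latent variables \citep{silva2006}. When the indicators are linear in the factors, $C$ can be recovered from covariances by an argument that goes back to \citet{spearman1904}. The distribution of the errors plays no part in that argument.

Indicators are rarely recorded on a scale that makes them linear. The Gaussian copula factor model \citep{murray2013,cui2018} therefore treats each indicator as an unknown monotone transformation of a linear response. For pure measurement models, in which every indicator measures one factor, \citet{cui2018} showed that $C$ is identifiable under weaker conditions than the loadings are. They also gave a consistency theorem for their Bayesian Gaussian copula factor (BGCF) approach when values are missing completely at random.

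This freedom of scale has a price. The model finds the right scale by making each indicator normal, so normality of the errors, which is harmless in linear CFA, becomes an identifying assumption. Section~\ref{sec:application} shows that CFA of normal scores has the wrong target when the errors are, for example, Laplace, logistic or gamma. Nonresponse that depends on the unreported answer distorts the margins in a similar way. Once these assumptions are dropped, the scales are determined only by integral equations of deconvolution type, for which logarithmic rates are common \citep{fan1991}.

We show that $C$ escapes this difficulty. Our procedure chooses shape-restricted scores whose regressions on each indicator are nearly proportional, and then runs an ordinary CFA on these scores. Its first stage already estimates $C$ at the rate $n^{-1/2}$, even if the scores are not identified (Theorem~\ref{thm:rate}). Its second stage is asymptotically equivalent to an oracle that knows the scores, however slowly they are estimated (Theorem~\ref{thm:oracle}). As a result, the normal errors of the Gaussian copula factor model can be replaced by arbitrary errors with slightly more than four moments, or a nonparametric family of nonignorable nonresponse can be allowed. Neither extension costs any asymptotic efficiency when the original model is true (Theorem~\ref{thm:models}). For ordinal indicators we obtain a bias bound, and we show that some assumption on the measurement process is unavoidable (Theorem~\ref{thm:ordinal}).

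Section~\ref{sec:background} discusses earlier work. Section~\ref{sec:method} presents the model, the procedure and the general theorems. Section~\ref{sec:application} applies them to specific measurement models, and Section~\ref{sec:conclusion} discusses their limits. The proofs are in the appendices.

\section{Background}\label{sec:background}

This section reviews the two lines of work closest to ours.

\subsection{Copula Models and Optimal Scaling}

The BGCF approach rests on the extended rank likelihood of \citet{hoff2007}. \citet{feldman2022} study this likelihood under ignorable missingness, and \citet{feldman2024} treat nonignorable missingness with the help of externally known quantiles. For continuous Gaussian copulas, normal margins are least favorable \citep{klaassen1997,hoff2014}, and efficient rank-based estimators exist for structured correlation matrices \citep{segers2014}. These results assume that the indicators have a Gaussian copula. In our model their copula is an infinite-dimensional unknown.

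The closest precursor of our oracle property is due to \citet{deleeuw1988}. He considered variables whose bivariate regressions can all be made linear by separate transformations, and justified fitting a structural model after optimal scaling. With non-normal errors, the regressions among the correctly scaled indicators are in general not linear. They are only proportional to one another, and this weaker property leads to an ill-posed equation for the scores.

\subsection{Nonparametric Measurement Error}

Identification arguments for nonclassical measurement error usually assume that certain conditional expectation operators are injective \citep{hu2008}. For functionals of latent variables, \citet{guo2026} obtain root-$n$ estimators under product-rate conditions on the nuisance estimates. \citet{egami2026} treat categorical latent variables, and \citet{ogut2026} give partial identification results for nonlinear measurements. \citet{ying2025} test a nonparametric one-factor structure, assuming that bridge functions can be estimated faster than $n^{-1/4}$.

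Our unbiased scores are bridge functions in the sense of \citet{miao2018}. Pairing an approximate solution of an integral equation with an exact solution of the adjoint equation is a familiar step in the estimation of linear functionals \citep{severini2012}. \citet{bennett2023} obtain asymptotic normality for such functionals without bounding the ill-posedness, under a source condition which requires the adjoint solution to be a conditional expectation itself. Our equations are homogeneous, $C$ enters them as an eigenvalue, and we impose no source condition. We select the right eigenvalue by a positivity argument of Perron--Frobenius type. Monotonicity has been used to regularize ill-posed problems by \citet{chetverikov2017}, and our criterion is a multiscale statistic in the spirit of \citet{duembgen2001}.

\section{Method}\label{sec:method}

We first define the model and the procedure. We then turn to identifiability, the rate of convergence and the limit distribution.

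\subsection{Nonparametric Pure Measurement Model}

\begin{defi}[Nonparametric Pure Measurement Model]\label{def:model}
Let $\bm\eta=(\eta_1,\ldots,\eta_k)^T$, $k\ge2$, have mean zero, unit variances, correlation matrix $C=(c_{qr})$, and linear regressions
\[
\E(\eta_r\mid\eta_q)=c_{qr}\eta_q .
\]
Let $Y_1,\ldots,Y_p$ take values in $\R\cup\{*\}$, where $*$ denotes a missing value, and let a known map $f$ assign at least two indicators to each factor. The model is a \emph{nonparametric pure measurement model} if the $Y_j$ are independent given $\bm\eta$ and the conditional law of $Y_j$ depends on $\bm\eta$ only through $\eta_{f(j)}$.
\end{defi}

Gaussian and other elliptical factors have linear regressions. A factor that is observed without error can be included by entering its indicator twice. We write $c_{[jl]}=c_{f(j)f(l)}$, and we fix a permutation $j\mapsto j'$ with $j'\ne j$ and $f(j')=f(j)$.

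Fix a number $m>4$ and put
\[
w_j(y)=\min\{P(Y_j\le y),\,P(Y_j\ge y)\},
\]
where both events exclude $*$. A \emph{score} of $Y_j$ is a real function $g$ on the interval $\{w_j>0\}$, extended by $g(*)=0$. Its size $V_j(g)$ is the infimum of all $K$ such that
\begin{equation}\label{eq:V}
g=v_1-v_2,\qquad v_1,v_2\text{ nondecreasing},\qquad |v_1|,|v_2|\le K w_j^{-1/m}.
\end{equation}
A nondecreasing $g$ satisfies $|g(y)|^mw_j(y)\le \E|g(Y_j)|^m$, so $V_j(g)\le\|g(Y_j)\|_m$. Finite size is thus a moment condition, and it allows jumps. We abbreviate $g_j(Y_j)$ to $g_j$.

The analyst chooses a shape class $\G$. It is either the class $\Gm$ of nondecreasing functions, or the larger class $\Gs$ of functions for which there is no pair $y<\tilde y$ with $g(y)>0>g(\tilde y)$. We make two assumptions on each indicator.

\begin{description}
\item[(A1) Calibration.] There is a score $g_j^0\in\G$ with $V_j(g_j^0)\le B$ and $\|\E(g_j^0\mid\bm\eta)-\eta_{f(j)}\|_2\le\eps$.
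\item[(A2) Relevance.] If $g_j\in\G$ has finite size and mean zero and is not almost surely zero, then $\E(g_j\eta_{f(j)})>0$.
\end{description}

The main case is $\eps=0$. We call a score in $\G$ \emph{calibrated} if it has finite size and its conditional mean given $\bm\eta$ equals $\eta_{f(j)}$. The scores $g_j^0$ and the bound $B$ are unknown.

Assumption (A2) says that the indicators are keyed in the positive direction. It holds for both shape classes if $\mu_j(y)=\E(\eta_{f(j)}\mid Y_j=y)$ is strictly increasing. Indeed, some constant $\mu^*$ then separates the values of $\mu_j$ on $\{g_j<0\}$ from those on $\{g_j>0\}$. Both sets have positive probability, so $\E(g_j\eta_{f(j)})=\E[g_j(\mu_j-\mu^*)]>0$.

For $l\ne j$, conditional independence and linearity of the regressions give
\begin{equation}\label{eq:basic}
\big\|\E(g_l^0\mid Y_j)-c_{[jl]}\,\E(\eta_{f(j)}\mid Y_j)\big\|_2\le\eps .
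\end{equation}
When $\eps=0$, the pair $(\bm g,\Gamma)=(\bm g^0,C)$ therefore solves
\begin{equation}\label{eq:moment}
\E g_j=0,\qquad \E\big(g_l-\gamma_{[jl]}\,g_{j'}\mid Y_j\big)=0\ \text{ on }\{Y_j\ne *\}\qquad(l\ne j),
\end{equation}
where $\Gamma=(\gamma_{qr})$ ranges over symmetric matrices with unit diagonal. These equations involve only pairs of observed variables.

\subsection{Inference for the Interfactor Correlations}

Let $P_n$ be the empirical distribution of $n$ independent copies of $\bm Y$. The symbols $P$ and $P_n$ also denote integration, with any estimated function held fixed. Put
\[
w_{nj}(y)=\max\big[n^{-1},\ \min\{P_n(Y_j\le y),P_n(Y_j\ge y)\}\big].
\]
Define $V_{nj}(g)$ as in \eqref{eq:V}, with $w_{nj}$ in place of $w_j$ and with all conditions imposed only at the observed values of $Y_j$. We measure the violation of \eqref{eq:moment} by
\[
\rho_n(\bm g,\Gamma)=\max\bigg\{\max_j|P_ng_j|,\ \max_{j\ne l}\max_I
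\frac{\big|P_n[1_I(Y_j)(g_l-\gamma_{[jl]}g_{j'})]\big|}{P_n(Y_j\in I)^{1/4}}\bigg\},
\]
where $I$ runs over the intervals that contain an observed value of $Y_j$.

The second stage uses a rule $\Psi$ that turns a covariance matrix $S$ into interfactor correlations. The maximum likelihood rule $\Psi^{\rm ML}$ returns the matrix $C$ that minimizes $\ln|\Sigma|+\mathrm{trace}(S\Sigma^{-1})$ over $\Sigma=\Lambda C\Lambda^T+D$. Here $D$ is diagonal, $\Lambda$ has the pattern given by $f$, and the first loading of each factor is positive. Spearman's rule is
\[
\Psi^{\rm Sp}_{qr}(S)=\bar S_{qr}\big/(\bar S_{qq}\bar S_{rr})^{1/2},
\]
where $\bar S_{qr}$ is the average of $S_{jl}$ over $j\ne l$ with $f(j)=q$ and $f(l)=r$.

\begin{algorithm}[ht]
\caption{Calibrated scaling followed by CFA}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Data, shape class $\G$, exponent $m>4$, tolerance $s$ (by default $n^{-1/2}$).
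\STATE Find $(\hat{\bm g},\tilde C)$ minimizing $s^{-1}\rho_n(\bm g,\Gamma)+\max_jV_{nj}(g_j)$, subject to $g_j\in\G$, $P_n|g_j|\ge1$, and $\gamma_{qr}\in s\mathbb Z\cap[-1,1]$ for $q\ne r$.
\STATE Extend $\hat g_j$ to $\R$ by using its value at the nearest observed point on the left, or at the smallest observed point if there is none.
\STATE Compute the sample covariance matrix $\hat S$ of the scores $\hat g_j$, with missing values scored as zero.
\STATE Return $\hat C=\Psi(\hat S)$. Let $\mathrm{se}_{qr}^2$ be $n^{-1}$ times the sample variance of
$\sum_{j\le l}\partial_{jl}\Psi_{qr}(\hat S)\,(\hat g_j-P_n\hat g_j)(\hat g_l-P_n\hat g_l)$.
\end{algorithmic}
\end{algorithm}

The procedure is given in Algorithm~\ref{alg:main}. It uses only the ranks and the missingness pattern. Once $\Gamma$ and the position of the sign change of each score are fixed, line~1 is a linear program. A minimizer therefore exists as soon as every indicator has been observed (otherwise put $\tilde C=I$), and for fixed $p$ it is found by solving polynomially many linear programs. Line~4 is the usual robust standard error, which ignores the estimation of the scores.

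The \emph{split-sample version} takes $2n$ observations. It runs lines 1--2 on the first $n$, and lines 3--4 with $\Psi^{\rm Sp}$ on the other $n$.

\subsection{Theoretical Analysis}

\paragraph{Identifiability of $C$}
Equations \eqref{eq:moment} alone do not determine $C$. In the Gaussian model, suitably scaled Hermite polynomials of degree $d$ solve them with $\gamma_{qr}=c_{qr}^d$. The shape restriction removes such solutions. Let $\eps=0$, and let $(\bm g,\Gamma)$ be any solution with nonzero scores in $\G$ of finite size. Put $\alpha_j=\E(g_j\eta_{f(j)})$. Multiply \eqref{eq:moment} by $g_j^0$, take expectations and use \eqref{eq:basic}. Since $j\mapsto j'$ permutes the indicators of each factor, for all $j,l$ with $f(j)=q\ne r=f(l)$ we get
\[
c_{qr}\alpha_l=\gamma_{qr}\alpha_j,\qquad c_{qr}\alpha_j=\gamma_{qr}\alpha_l .
\]
Adding gives $(c_{qr}-\gamma_{qr})(\alpha_j+\alpha_l)=0$, and (A2) yields $\Gamma=C$. The argument does not require $\bm g$ to be close to $\bm g^0$, and it inverts no operator.

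\paragraph{Rate of convergence}
To quantify (A2), let $\kappa(K)$ be the smaller of $1$ and
\[
\min_j\ \inf\Big\{\max\big(\E(g_j\eta_{f(j)}),\,|\E g_j|\big):\ g_j\in\G,\ V_j(g_j)\le K,\ \E|g_j|\ge\tfrac12\Big\}.
\]
Under (A2), $\kappa(K)>0$ for every $K$ (Lemma~\ref{lem:class}).

\begin{thm}[Root-$n$ Consistency]\label{thm:rate}
Assume (A1) and (A2), and let $s\ge\max(n^{-1/2},\eps)$. For every $\beta\in(0,1)$ there is a constant $A$, depending only on $m,p,B,\beta$, such that with probability at least $1-\beta$,
\[
\max_{q,r}|\tilde c_{qr}-c_{qr}|\le \frac{A\,s}{\kappa(A)} .
\]
In particular, if $\eps=0$ and $s=n^{-1/2}$, then $\tilde C-C=O_p(n^{-1/2})$.
\end{thm}

\paragraph{Limit distribution}
We use two further assumptions. Both are qualitative, and Section~\ref{sec:application} verifies them in concrete models.

\begin{description}
\item[(A3)] $\bm\eta\sim\N(0,C)$ with $C$ positive definite, and the graph with edges $\{(q,r):c_{qr}\ne0\}$ is connected. If $u(\eta_{f(j)})$ is square integrable and $\E[u(\eta_{f(j)})\mid Y_j]=0$ on $\{Y_j\ne*\}$, then $u=0$ almost everywhere.
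\item[(A4)] Every calibrated score of $Y_j$ equals $g_j^0$ almost surely, and $\mathrm{Var}(g_j^0)>1$.
\end{description}

The last inequality says that the measurement error is not zero. Let $S^{\rm or}$ be the sample covariance matrix of the true scores $g_j^0$.

\begin{thm}[Oracle Property]\label{thm:oracle}
Assume (A1)--(A3) with $\eps=0$, and let $s=n^{-1/2}$.
\begin{enumerate}
\item[(a)] If (A4) holds and $\Psi=\Psi^{\rm ML}$, then
\[
\hat C=\Psi^{\rm ML}(S^{\rm or})+o_p(n^{-1/2}).
\]
Moreover, $\sqrt n(\hat C-C)$ is asymptotically normal with mean zero, and $n\,\mathrm{se}_{qr}^2$ converges in probability to the asymptotic variance of its $(q,r)$ entry.
\item[(b)] With or without (A4), the split-sample version satisfies $(\hat c_{qr}-c_{qr})/\mathrm{se}_{qr}\to\N(0,1)$ in distribution for all $q\ne r$.
\end{enumerate}
\end{thm}

No rate for $\hat{\bm g}-\bm g^0$ is assumed or used. The first-order effect of this error on the off-diagonal entries of $\hat S$ is a change of loadings. We do not show that the second-order effect is small. We show that, up to $o_p(n^{-1/2})$, line~1 forces it to be a change of loadings as well, which leaves $C$ unaffected.

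\paragraph{Necessity of a calibration assumption}
An indicator with finitely many categories cannot be exactly calibrated to a Gaussian factor, because its scores are bounded. The next result shows that (A1) cannot simply be deleted. It applies in particular at every ordinal Gaussian copula factor model with positive loadings and a positive definite $C\neq I$.

\begin{thm}[Nonidentifiability without Calibration]\label{thm:ordinal}
Consider a model as in Definition~\ref{def:model} with $\bm\eta\sim\N(0,C)$, in which each $Y_j$ takes finitely many values and (A2) holds. Let $a\in(0,1)$ be such that $C'=I+(C-I)/a^2$ is positive definite. Then there is a model as in Definition~\ref{def:model}, with factors $\bm\eta'\sim\N(0,C')$, that satisfies (A2) and gives $\bm Y$ the same distribution.
\end{thm}

\section{Application to Specific Measurement Models}\label{sec:application}

In this section $\bm\eta\sim\N(0,C)$, where $C$ is positive definite and has a connected graph. The responses are
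\[
Z_j=\eta_{f(j)}+U_j,
\]
with centered errors $U_j$ that are independent of each other and of $\bm\eta$. The recorded value is $T_j(Z_j)$ for an unknown strictly increasing function $T_j$, which absorbs any positive loading.

\begin{thm}[Robustness without Loss of Efficiency]\label{thm:models}\leavevmode
\begin{enumerate}
\item[(a)] \emph{Arbitrary errors.} Let $Y_j=T_j(Z_j)$ and $\E|U_j|^m<\infty$. Then (A1)--(A3) hold with $\eps=0$ and $\G=\Gm$. If each $U_j$ is nondegenerate and its characteristic function has no real zero, then (A4) holds too.
\item[(b)] \emph{Nonignorable missing values.} Let $U_j\sim\N(0,\sigma_j^2)$ with $\sigma_j>0$. Given $(\bm\eta,\bm Z)$, let the values $T_j(Z_j)$ be observed independently with probabilities
\[
\frac{\pi_j(Z_j)}{1+a_j\exp(b_j\eta_{f(j)})}.
\]
Here $\pi_j\le1$ is any unknown function of bounded variation with $\inf\pi_j>0$, and the unknown constants satisfy $0\le a_j\le\exp(2-b_j^2\sigma_j^2/2)$. Then (A1)--(A4) hold with $\eps=0$ and $\G=\Gs$.
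\item[(c)] \emph{Efficiency.} Let $U_j\sim\N(0,\sigma_j^2)$ with $\sigma_j>0$, and let $Y_j=T_j(Z_j)$. For either shape class, the estimator of Theorem~\ref{thm:oracle}(a) differs by $o_p(n^{-1/2})$ from the maximum likelihood estimator of $C$ in the linear normal factor model computed from the unobserved $\bm Z$.
\end{enumerate}
\end{thm}

Part (c) concerns the model of \citet{cui2018} with continuous margins. That model contains the linear normal factor model, so no regular estimator in it has a smaller asymptotic variance than ours.

\paragraph{Bias of normal scores}
In the setting of part (a), take two factors with correlation $c\in(0,1)$ and a common error law that satisfies (A4). Expand the conditional mean of the normal score of $Y_j$, given its factor, in orthonormal Hermite polynomials with coefficients $x_1,x_2,\ldots$. The normal scores have covariance $\sum_dx_d^2$ within a factor and $\sum_dx_d^2c^d$ between factors. A CFA model fits these covariances exactly, with interfactor correlation
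\[
\sum_dx_d^2c^d\Big/\sum_dx_d^2 .
\]
This is less than $c$ unless $x_d=0$ for all $d\ge2$. In that case (A4) makes the normal score proportional to $Z_j$, so $U_j$ is normal. Every non-normal error law of this kind thus produces a bias that leaves no trace in the fit of the covariance structure.

\paragraph{Ordinal indicators}
Suppose that, in the setting of part (a), some of the $Z_j$ are recorded only through ordered categories $Y_j$. The monotone scores $\E(Z_j\mid Y_j)$ satisfy (A1) with
\[
B=\max_j\|Z_j\|_m,\qquad \eps=\max_j\|Z_j-\E(Z_j\mid Y_j)\|_2 .
\]
A score of $Y_j$ is also a score of $Z_j$, of no larger size, so grouping does not decrease $\kappa$. With $s=\max(n^{-1/2},\eps)$, Theorem~\ref{thm:rate} bounds the error by a multiple of $s$, and the constant does not depend on the thresholds.

\section{Summary and Discussion}\label{sec:conclusion}

In a pure measurement model, the interfactor correlations can be estimated at the parametric rate when the scales and the error distributions are both unknown. For Gaussian factors and additive errors with $m>4$ moments, valid confidence intervals need no further condition on the errors. The same procedure handles a nonparametric family of nonignorable missingness mechanisms, and it is efficient at the continuous Gaussian copula factor model. By the delta method, Theorem~\ref{thm:oracle}(a) also gives limit distributions for partial correlations and regression coefficients among the factors.

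The results have several limits. Missingness of one indicator that depends on the value of another, as in the simulations of \citet{cui2018}, violates Definition~\ref{def:model} and is not covered. For ordinal indicators of Gaussian factors we have only a bias bound, and we do not know its best order in $\eps$. Theorem~\ref{thm:oracle} is a pointwise statement, and we claim efficiency only at the Gaussian model. Finally, the enumeration in line~1 of Algorithm~\ref{alg:main} is expensive, and we have not studied finite-sample performance.

\section*{Appendix A: Proof of Theorem~\ref{thm:rate}}

Put $\nu=(m+4)/2$, so that $4<\nu<m$, and let $\F_j=\{g:V_j(g)\le1\}$. The letter $A$ denotes constants that depend only on $m,p,B,\beta$ and may grow from line to line. This is harmless because $\kappa$ is nonincreasing. Constants $A_m$ depend only on $m$. The four lemmas used in the proof follow it.

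\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The error is at most $2$, and $\kappa\le1$. We may therefore assume that $s\le1/2$ and that $n$ exceeds any given constant depending on $m,p,B,\beta$.

Choose a grid matrix $\Gamma^0$ whose entries are within $s$ of those of $C$. By \eqref{eq:basic}, the variable $e=g_l^0-\gamma^0_{[jl]}g_{j'}^0$ satisfies $\|\E(e\mid Y_j)\|_2\le2\eps+s\le3s$. Also $\|e\|_\nu\le A$ and $|Pg_j^0|\le\eps$. By Lemmas~\ref{lem:class}, \ref{lem:weights} and~\ref{lem:multiscale} and Markov's inequality, the following statements hold on an event $\mathcal E_n$ of probability at least $1-\beta$.
\begin{enumerate}
\item[(E1)] $|(P_n-P)\psi|\le An^{-1/2}$ for all $\psi$ of the form $g$, $|g|$ or $gh$ with $g\in\F_j$, $h\in\F_l$.
\item[(E2)] $V_{nj}(g)\le AV_j(g)$ for all scores $g$, and $V_j(\hat g_j)\le AV_{nj}(\hat g_j)$.
\item[(E3)] $\rho_n(\bm g^0,\Gamma^0)\le As$.
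\end{enumerate}
We work on this event.

\emph{Step 1: the value of the criterion.}
We have $\|g_j^0\|_2\ge1-\eps\ge1/2$ and $\|g_j^0\|_4\le A$. The inequality $\|g\|_2^3\le\|g\|_1\|g\|_4^2$ gives $P|g_j^0|\ge1/A$. By (E1), $(t\bm g^0,\Gamma^0)$ is feasible in line~1 for some $t\le A$. By (E2) and (E3), its criterion value is at most $A$. The same is then true of the minimizer. Together with (E1) and (E2), this gives
\begin{equation}\label{eq:apriori}
\rho_n(\hat{\bm g},\tilde C)\le As,\qquad V_j(\hat g_j)\le A,\qquad P|\hat g_j|\ge\tfrac12,\qquad |P\hat g_j|\le As .
\end{equation}

\emph{Step 2: pairing with the true scores.}
Apply Lemma~\ref{lem:layer} with $h=g_j^0$ and $e=\hat g_l-\tilde c_{[jl]}\hat g_{j'}$, and then use (E1). We obtain
\[
\big|P[g_j^0(\hat g_l-\tilde c_{[jl]}\hat g_{j'})]\big|\le As .
\]
Put $\alpha_j=P(\hat g_j\eta_{f(j)})$. By \eqref{eq:basic}, $|P(g_j^0\hat g_l)-c_{[jl]}\alpha_l|\le A\eps$ for every $l\ne j$, including $l=j'$. Since $j'$ ranges over all indicators of its factor,
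\begin{equation}\label{eq:alpha}
|c_{qr}\alpha_l-\tilde c_{qr}\alpha_j|\le As\qquad\text{whenever } f(j)=q\ne r=f(l).
\end{equation}
Exchanging $j$ and $l$ and adding gives $|c_{qr}-\tilde c_{qr}|\,|\alpha_j+\alpha_l|\le2As$.

\emph{Step 3: relevance.}
If $As\ge\kappa(A)$, the claim holds trivially with $2A$ in place of $A$. Otherwise \eqref{eq:apriori} and the definition of $\kappa$ give $\alpha_j\ge\kappa(A)$ for all $j$, and Step~2 completes the proof.
\end{proof}

\begin{lemm}[Classes of Scores]\label{lem:class}\leavevmode
\begin{enumerate}
\item[(a)] $\F_j$ has an envelope whose $L^\nu$ norm is at most $A_m$. Every sequence in $\F_j$ has a subsequence that converges to a member of $\F_j$, pointwise and in $L^4$.
\item[(b)] The class of all functions $g$, $|g|$ and $gh$ with $g\in\F_j$ and $h\in\F_l$ (where $j=l$ is allowed) is Donsker, and $\E\sup_\psi|(P_n-P)\psi|\le A_mn^{-1/2}$ over this class. The class $\{g^4:g\in\F_j\}$ is Glivenko--Cantelli.
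\item[(c)] Under (A2), $\kappa(K)>0$ for every $K$.
\end{enumerate}
\end{lemm}

\begin{proof}
(a) We have $P(Y_j\ne*,\ w_j(Y_j)\le x)\le2x$. Hence the envelope $2w_j^{-1/m}$ has $L^\nu$ norm at most $A_m$. Apply Helly's selection theorem to the two monotone parts, and then dominated convergence.

(b) Let $v$ be nondecreasing with $|v|\le w_j^{-1/m}$. For $t=0,1,\ldots$, the set $\{2^{-t-1}<w_j\le2^{-t}\}$ is a union of at most two intervals on which $w_j$ is monotone. On each of them, $vw_j^{1/\nu}$ is a product of two monotone functions, so its supremum norm and its variation are at most $A_m2^{t/m-t/\nu}$. These bounds are summable. Thus every $g\in\F_j$ equals $W=w_j^{-1/\nu}$ times a difference of two monotone functions bounded by $A_m$. Also $PW^4\le A_m$, because $\nu>4$.

For every probability measure $Q$, the monotone functions into $[0,1]$ can be covered by $\exp(\mathrm{const}/x)$ brackets of $L^4(Q)$ size $x$ \citep[Theorem~2.7.5]{vdvw1996}. Take $dQ\propto W^4dP$. It follows that $\F_j$ is covered by $\exp(A_m/x)$ brackets of $L^4(P)$ size $x$, which we truncate at the envelope. By H\"older's inequality, a bound of the same form holds for $L^2$ brackets of the products and the absolute values, and for $L^1$ brackets of the fourth powers. The claims now follow from the bracketing versions of the Donsker theorem, the maximal inequality and the Glivenko--Cantelli theorem \citep[Theorems~2.5.6, 2.14.2 and~2.4.1]{vdvw1996}.

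(c) Both shape classes are closed under pointwise limits. If $\kappa(K)=0$, part (a) gives a score $g_j\in\G$ of finite size with $\E|g_j|\ge1/2$, $\E g_j=0$ and $\E(g_j\eta_{f(j)})\le0$. This contradicts (A2).
\end{proof}

\begin{lemm}[Empirical and Population Sizes]\label{lem:weights}
For every $\beta>0$ there is $L$, depending only on $\beta$, such that the following holds with probability at least $1-\beta$. Every score satisfies $V_{nj}(g)\le L^{1/m}V_j(g)$, and every score extended as in line~2 of Algorithm~\ref{alg:main} satisfies $V_j(g)\le L^{1/m}V_{nj}(g)$.
\end{lemm}

\begin{proof}
Let $H_n$ be the empirical distribution function of a uniform sample. The variables $\sup_xH_n(x)/x$ and $\sup_x x/\max\{H_n(x),1/n\}$, with $x\in(0,1]$, are bounded in probability uniformly in $n$ \citep[Section~10.4]{shorack1986}. Apply this to both tails of $Y_j$ through the quantile transformation. With the required probability, $w_j\le Lw_{nj}$ everywhere and $w_{nj}\le Lw_j$ at the observed values. The second inequality gives the first claim.

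For the other claim, extend both monotone parts of $g$ as in line~2. If $y$ takes its value from the observed point $\tilde y$, then $w_{nj}(\tilde y)\ge w_{nj}(y)\ge w_j(y)/L$, which gives the bound.
\end{proof}

\begin{lemm}[Multiscale Bound]\label{lem:multiscale}
Let $e$ be a fixed function of $\bm Y$ with $\|e\|_\nu\le M$. Then
\[
\E\max_I\frac{|P_n[1_I(Y_j)e]|}{P_n(Y_j\in I)^{1/4}}\le\|\E(e\mid Y_j)\|_2+A_mMn^{-1/2}.
\]
\end{lemm}

\begin{proof}
By the Cauchy--Schwarz inequality, the contribution of $\E(e\mid Y_j)$ is at most the first term. We may thus assume that $\E(e\mid Y_j)=0$, at the cost of doubling $M$.

Condition on the values of $Y_j$ and sort the sample by them, with missing values last and ties in their original order. The values of $e$ are then independent and centered. Let $M_t$ be the largest absolute sum of $e$ over the dyadic blocks of $2^t$ consecutive positions. Apply the Marcinkiewicz--Zygmund and H\"older inequalities to each block, sum over the blocks, and remove the conditioning. This gives
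\[
\E M_t^\nu\le A_m\,2^{t(\nu/2-1)}\,nM^\nu .
\]
An interval $I$ selects a run of consecutive positions, say of length $\ell$. This run is a disjoint union of dyadic blocks, with at most two of each length $2^t\le\ell$. The maximum in the lemma is therefore at most $2n^{-3/4}\sum_{2^t\le n}2^{-t/4}M_t$. Since $\nu>4$, its expectation is at most
\[
A_mMn^{-3/4+1/\nu}\sum_{2^t\le n}2^{t(1/4-1/\nu)}\le A_mMn^{-1/2}.\qedhere
\]
\end{proof}

\begin{lemm}[From Intervals to Scores]\label{lem:layer}
Suppose that $|P_n[1_I(Y_j)e]|\le\rho\,P_n(Y_j\in I)^{1/4}$ for all intervals $I$. Put $\theta=1/8-1/(2m)>0$. If $h$ is a score of $Y_j$ with $V_{nj}(h)\le K$, then $P_n|h|\le A_mK$ and
\[
|P_n(he)|\le A_m\,\rho\,K^{1-\theta}(P_n|h|)^\theta .
\]
\end{lemm}

\begin{proof}
Regard $h$ as a sequence indexed by the distinct observed values of $Y_j$. For $t\ge0$, let $h_t$ equal $h$ on $\{2^{-t-1}<w_{nj}\le2^{-t}\}$ and zero elsewhere, and put $K_t=2^{(t+1)/m}K$. This set consists of at most two runs and has empirical mass at most $2^{1-t}$. On it, both monotone parts of $h$ are bounded by $K_t$. Hence $P_n|h_t|\le4K_t2^{-t}$, and summing over $t$ gives the first claim. Moreover, $h_t$, padded with a zero at each end, has total variation at most $16K_t$.

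For $x>0$, let $N(x)$ be the total number of maximal runs in $\{h_t>x\}$ and in $\{h_t<-x\}$. Then $\int_0^\infty N(x)\,dx$ is half of that variation. Write $h_t=\int_0^\infty(1\{h_t>x\}-1\{h_t<-x\})\,dx$ and apply the hypothesis to each run. Using H\"older's inequality first over the runs and then over $x$, we get
\[
|P_n(h_te)|\le\rho\int_0^\infty N(x)^{3/4}P_n(|h_t|>x)^{1/4}dx\le\rho\,(8K_t)^{3/4}(P_n|h_t|)^{1/4}.
\]
Finally, $(P_n|h_t|)^{1/4}\le(P_n|h|)^\theta(4K_t2^{-t})^{1/4-\theta}$. The resulting series in $t$ converges because $1/4-\theta>1/m$.
\end{proof}

\section*{Appendix B: Proof of Theorem~\ref{thm:oracle}}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Since $\beta$ is arbitrary, it suffices to work on the event $\mathcal E_n$ of Appendix~A, with $n$ large. There \eqref{eq:apriori} holds, $\tilde C-C=O(n^{-1/2})$, and the $\alpha_j$ are bounded away from zero and infinity. By \eqref{eq:alpha} and connectedness,
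\begin{equation}\label{eq:equal}
\alpha_j-\alpha_l=O(n^{-1/2})\qquad\text{for all }j,l .
\end{equation}

\emph{Step 1: population residuals.}
For $l\ne j$ and a score $h$ of $Y_j$, put $R_{jl}(h,\bm g)=P[h(g_l-c_{[jl]}g_{j'})]$. With $\hat e=\hat g_l-\tilde c_{[jl]}\hat g_{j'}$, we have
\[
R_{jl}(h,\hat{\bm g})=P_n(h\hat e)-(P_n-P)(h\hat e)+(\tilde c_{[jl]}-c_{[jl]})P(h\hat g_{j'}).
\]
By Lemma~\ref{lem:layer}, (E1) and (E2), each term is $O(n^{-1/2})$ uniformly over $h\in\F_j$.

Now let $h_n$ be random, with $V_j(h_n)$ bounded and $\|h_n\|_4\to0$. Then $P_n|h_n|\to0$ by (E1), so the first term is $o(n^{-1/2})$ by Lemma~\ref{lem:layer}. The second is $o_p(n^{-1/2})$ by the asymptotic equicontinuity of the Donsker class of products, since $\|h_n\hat g_i\|_2\to0$ for every $i$. The third is $o(n^{-1/2})$. Thus
\begin{equation}\label{eq:small}
R_{jl}(h_n,\hat{\bm g})=o_p(n^{-1/2}).
\end{equation}

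\emph{Step 2: approach to the calibrated scores.}
The set $\mathcal K=\{\bm g:g_j\in\G,\ V_j(g_j)\le A,\ P|g_j|\ge1/2\text{ for all }j\}$ contains $\hat{\bm g}$ and is compact in $L^4$ by Lemma~\ref{lem:class}. The function
\[
\bm g\mapsto\max_j|Pg_j|+\max_{j\ne l}\sup_{h\in\F_j}|R_{jl}(h,\bm g)|
\]
is continuous on $\mathcal K$, and it is $O(n^{-1/2})$ at $\hat{\bm g}$. Hence the $L^4$ distance from $\hat{\bm g}$ to its zero set tends to zero.

Since $\F_j$ contains the indicator functions of all upper half-lines, every zero solves \eqref{eq:moment} with $\Gamma=C$. By Lemma~\ref{lem:solutions} below, it has the form $a\bm g^*$ with calibrated scores $g_j^*$. Here $a\ge\kappa(A)$, by the definition of $\kappa$. Choose a zero $a\bm g^*$ nearest to $\hat{\bm g}$, which may depend on the data. Then $\alpha_j-a\to0$, and
\[
\delta_j=\hat g_j-\alpha_jg_j^*
\]
satisfies $V_j(\delta_j)=O(1)$, $\|\delta_j\|_4\to0$ and $P(\delta_j\eta_{f(j)})=0$.

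\emph{Step 3: the second-order error is a change of loadings.}
By \eqref{eq:basic} applied to $\bm g^*$, we have $P(\delta_jg_l^*)=0$ and $P(g_j^*g_l^*)=c_{[jl]}$ for $l\ne j$. Put $\tau_j=P(\delta_j\delta_{j'})$, which tends to zero. Then, for $l\ne j$,
\[
M_{jl}:=P(\hat g_j\hat g_l)=c_{[jl]}\alpha_j\alpha_l+P(\delta_j\delta_l),\qquad
R_{jl}(\delta_j,\hat{\bm g})=P(\delta_j\delta_l)-c_{[jl]}\tau_j .
\]
By \eqref{eq:small},
\[
P(\delta_j\delta_l)=c_{[jl]}\tau_j+o_p(n^{-1/2}).
\]
The left side is symmetric in $j$ and $l$. Hence $\tau_j-\tau_l=o_p(n^{-1/2})$ whenever $c_{[jl]}\ne0$, and by connectedness this holds for all $j,l$. Put $\lambda_j=(\alpha_j^2+\tau_1)^{1/2}$. By \eqref{eq:equal},
\[
\lambda_j^2\lambda_l^2-(\alpha_j\alpha_l+\tau_1)^2=\tau_1(\alpha_j-\alpha_l)^2=o(n^{-1}).
\]
We conclude that
\begin{equation}\label{eq:key}
M_{jl}=c_{[jl]}\lambda_j\lambda_l+o_p(n^{-1/2})\quad(j\ne l),\qquad
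\lambda_j-\lambda_l=O(n^{-1/2}),\qquad \|\hat g_j/\lambda_j-g_j^*\|_4\to0 .
\end{equation}

\emph{Step 4: proof of (a).}
By (A4), $\bm g^*=\bm g^0$. Let $S^0$ be the covariance matrix of $\bm g^0$. It has the CFA form, with unit loadings, interfactor correlations $C$ and positive residual variances.

Let $\tilde S_{jl}=\hat S_{jl}/(\lambda_j\lambda_l)$. Products of sample means contribute $O_p(n^{-1})$ to $\tilde S$ and to $S^{\rm or}$. By \eqref{eq:key} and asymptotic equicontinuity, each of these two matrices has the form
\begin{equation}\label{eq:form}
S^0+\Delta_n+X_n+o_p(n^{-1/2}).
\end{equation}
Here $\Delta_n=o_p(1)$ is diagonal and may differ between the two. The matrix $X_n$ is common to both. It has zero diagonal and off-diagonal entries $(P_n-P)(g_j^0g_l^0)$.

We use three properties of $\Psi^{\rm ML}$. First, it is invariant under positive rescaling of the variables, so $\hat C=\Psi^{\rm ML}(\tilde S)$. Second, $\Psi^{\rm ML}(S^0+\Delta)=C$ for small diagonal $\Delta$, because the model fits exactly. Third, it is continuously differentiable near $S^0$, by the standard argument for discrepancy functions \citep{browne1984}. Indeed, the fitted $\Sigma$ tends to $S^0$ as $S\to S^0$. Near $S^0$ the parameters are smooth functions of $\Sigma$, since the squared loading of indicator $j$ is $\Sigma_{jj'}\Sigma_{jl}/\Sigma_{j'l}$ for any indicator $l$ of another factor that is correlated with $f(j)$. The parametrization therefore has full rank, the Hessian of the discrepancy is positive definite, and the implicit function theorem applies.

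Expanding around $S^0+\Delta_n$ shows that $\Psi^{\rm ML}$ maps \eqref{eq:form} to
\[
C+\sum_{j<l}\partial_{jl}\Psi^{\rm ML}(S^0)\,(P_n-P)(g_j^0g_l^0)+o_p(n^{-1/2}).
\]
This proves the equivalence, and the central limit theorem gives the normal limit. By Lemma~\ref{lem:class}(b), $P_n(\hat g_j/\lambda_j-g_j^0)^4\to0$ in probability. So all sample moments of the rescaled scores up to order four converge to the moments of $\bm g^0$. The standard errors are scale invariant, and their consistency follows.

\emph{Step 5: proof of (b).}
Let $\bar\lambda_q$ be the average of the $\lambda_j$ with $f(j)=q$. By \eqref{eq:key}, $\bar M_{qr}=c_{qr}\bar\lambda_q\bar\lambda_r+o_p(n^{-1/2})$, also when $q=r$. Hence $\Psi^{\rm Sp}(M)=C+o_p(n^{-1/2})$. Let $P_n'$ be the empirical distribution of the second half of the sample. Expanding around $M$ gives
\[
\hat c_{qr}-c_{qr}=(P_n'-P)\psi_n+o_p(n^{-1/2}),\qquad
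\psi_n=\sum_{j<l}\partial_{jl}\Psi^{\rm Sp}_{qr}(M)\,\hat g_j\hat g_l .
\]
The function $\psi_n$ depends only on the first half, and it is dominated by a fixed square integrable function. By \eqref{eq:key}, its $L^2$ distance from $\psi^*=\sum_{j<l}\partial_{jl}\Psi^{\rm Sp}_{qr}(S^0)g_j^*g_l^*$ tends to zero. Moreover,
\[
\E(\psi^*\mid\bm\eta)=\eta_q\eta_r-\tfrac12c_{qr}(\eta_q^2+\eta_r^2),
\]
which has variance $(1-c_{qr}^2)^2>0$. So the variance of $\psi_n$ is bounded away from zero. Conditionally on the first half, Lindeberg's theorem applies to $(P_n'-P)\psi_n$. The law of large numbers for dominated arrays shows that $n\,\mathrm{se}_{qr}^2$ differs from the variance of $\psi_n$ by $o_p(1)$. This proves (b).
\end{proof}

\begin{lemm}[Solutions at the True $C$]\label{lem:solutions}
Assume (A3), and let square integrable scores $\bm g$ solve \eqref{eq:moment} with $\Gamma=C$. Then there is a constant $a$ such that $\E(g_j\mid\bm\eta)=a\eta_{f(j)}$ for all $j$.
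\end{lemm}

\begin{proof}
Write $\E(g_j\mid\bm\eta)=u_j(\eta_{f(j)})$. Let $q\ne r$ with $c=c_{qr}\ne0$, and let $f(j)=q$ and $f(l)=r$. By \eqref{eq:moment} and (A3),
\[
\E[u_l(\eta_r)\mid\eta_q]=c\,u_{j'}(\eta_q).
\]
The left side does not depend on $j$, so all indicators of factor $q$ have the same function $u$. The same holds for $r$. Let $x_{q,d}$ and $x_{r,d}$ be the Hermite coefficients of these two functions. Mehler's formula gives $c^dx_{r,d}=cx_{q,d}$ and, by symmetry, $c^dx_{q,d}=cx_{r,d}$. Since $0<|c|<1$, all coefficients with $d\ne1$ vanish, and $x_{q,1}=x_{r,1}$. Connectedness completes the proof.
\end{proof}

\section*{Appendix C: Proof of Theorem~\ref{thm:ordinal}}

We use the following form of the Dvoretzky--Wald--Wolfowitz theorem \citep{feinberg2006}. Let $\mu$ be an atomless probability measure on $\R$, let $Q(t,dx)$ be a Markov kernel on $\R$, and let $H:\R^2\to\R^d$ be Borel and integrable under $Q(t,dx)\mu(dt)$. Then there is a Borel function $\vartheta$ with
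\[
\int H(t,\vartheta(t))\,\mu(dt)=\iint H(t,x)\,Q(t,dx)\,\mu(dt).
\]

\begin{proof}[Proof of Theorem~\ref{thm:ordinal}]
Let $\bm\eta'\sim\N(0,C')$ and $\bm\xi\sim\N(0,I)$ be independent. Then $\bm\eta=a\bm\eta'+(1-a^2)^{1/2}\bm\xi$ has law $\N(0,C)$. Generate $\bm Y$ from $\bm\eta$ by the given model. Write $\bm Y^{(q)}$ for the block of indicators of factor $q$, and put $p_q(y\mid x)=P(\bm Y^{(q)}=y\mid\eta_q=x)$. Given $\bm\eta'$, the blocks are independent, and the law of block $q$ depends only on $\eta_q'$. Since $\E(\eta_q'\mid\eta_q)=a\eta_q$, we also have
\begin{equation}\label{eq:regression}
\E(\eta'_{f(j)}\mid Y_j)=a\,\E(\eta_{f(j)}\mid Y_j).
\end{equation}

It remains to obtain conditional independence within the blocks. We treat them one at a time. For block $q$, let $\bar p(z\mid t)$ be the current probability that the other blocks equal $z$, given $\eta_q'=t$. Apply the quoted theorem with $\mu=\N(0,1)$, $Q(t,\cdot)=\N(at,1-a^2)$, and the finitely many functions
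\[
p_q(y\mid x)\,\bar p(z\mid t)\quad\text{and}\quad t\,p_q(y\mid x),
\]
indexed by the response patterns $y$ and $z$. Now generate block $q$ from $p_q(\cdot\mid\vartheta(\eta_q'))$, which is a product law. This changes neither the law of $\bm Y$ nor any of the regressions $\E(\eta'_{f(j)}\mid Y_j)$.

After $k$ steps, Definition~\ref{def:model} holds with factors $\bm\eta'$. Assumption (A2) carries over by \eqref{eq:regression}.
\end{proof}

\section*{Appendix D: Proof of Theorem~\ref{thm:models}}

\begin{proof}[Proof of Theorem~\ref{thm:models}]
We consider one indicator and drop its index. Composition with $T$, or with its generalized inverse, preserves the shape classes and finiteness of size. We may therefore take $T$ to be the identity. Let $\varphi$ be the standard normal density.

(a) The score $g^0(z)=z$ is calibrated, with size at most $\|Z\|_m$. This is (A1).

If $g$ is nondecreasing, nonconstant and of finite size, then $u(x)=\E g(x+U)$ is nondecreasing and has the same limits at $\pm\infty$ as $g$. So $u$ is nonconstant and $\E[u(\eta)\eta]>0$. This is (A2).

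Suppose that $\E[u(\eta)\mid Z]=0$. Then the Fourier transform of $u\varphi$, multiplied by the characteristic function of $U$, vanishes identically. The second function is nonzero near the origin, and the first is entire because $u(\eta)$ is square integrable. Hence $u=0$, which gives (A3).

For (A4), let $g$ be a calibrated nondecreasing score. By monotonicity, $\E g(x+U)=x$ for every $x$. Fix $h>0$ and put $d(z)=g(z+h)-g(z)\ge0$. If $P(|U|\le L)\ge1/2$, then
\[
\tfrac12d(z)\le\E\big[g(z+h+L+U)-g(z-L+U)\big]=h+2L .
\]
Thus $d-h$ is bounded, and $\E[d(x+Z)-h]=0$ for all $x$. The density of $Z$ has a Fourier transform without zeros, so by Wiener's Tauberian theorem its translates span a dense subspace of $L^1(\R)$. Hence $d=h$ almost everywhere. As $h$ is arbitrary, $g(z)-z$ is almost everywhere constant, and calibration makes the constant zero. Finally, $\mathrm{Var}(Z)>1$.

(b) Put
\[
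G(z)=z+a(z-b\sigma^2)\exp(bz-b^2\sigma^2/2).
\]
Then $\E[G(Z)\mid\eta]=\eta(1+ae^{b\eta})$. With $x=bz-b^2\sigma^2$,
\[
G'(z)=1+ae^{b^2\sigma^2/2}(1+x)e^x\ge1-ae^{b^2\sigma^2/2-2}\ge0 .
\]
So $g^0=G/\pi$ belongs to $\Gs$. Since $g^0(*)=0$,
\[
\E[g^0(Y)\mid\eta]=\frac{\E[G(Z)\mid\eta]}{1+ae^{b\eta}}=\eta .
\]
The function $1/\pi$ has bounded variation. It is therefore a difference of two bounded nonnegative nondecreasing functions, and also a difference of two bounded nonnegative nonincreasing functions. Multiply the first representation by $\max(G,0)$ and the second by $\min(G,0)$. This writes $g^0$ as a difference of two nondecreasing functions with all moments finite, and proves (A1).

Given that the value $z$ is observed, the density of $\eta$ at $x$ is proportional to
\[
\frac{\varphi(x)\,\varphi((z-x)/\sigma)}{1+ae^{bx}} .
\]
This is an exponential family with natural parameter $z/\sigma^2$. Its mean is strictly increasing in $z$, which gives (A2). The Fourier argument of part (a), applied to $u(x)\varphi(x)/(1+ae^{bx})$, gives (A3).

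Any calibrated score $g$ satisfies $\E[(\pi g-G)(Z)\mid\eta]=0$. Completeness of the normal location family gives $g=g^0$ almost everywhere. Given $\eta$, the variable $g^0(Y)$ takes both signs with positive probability, so $\mathrm{Var}(g^0)>1$. This proves (A4).

(c) Assumptions (A1)--(A4) hold with $g^0(z)=z$. For $\Gm$ this is part (a), and for $\Gs$ it is part (b) with $a=0$ and $\pi=1$. So $S^{\rm or}$ is the sample covariance matrix of $\bm Z$, and Theorem~\ref{thm:oracle}(a) gives the claim.
\end{proof}

\end{document}
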